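# From Nonnegative Rank to Latent States in Predictive State Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially observable Markov decision process (POMDP) with $S$ latent states has system dynamics matrices of nonnegative rank at most $S$. Large nonnegative rank is therefore the standard explanation of why predictive state representations (PSRs) can be more compact than POMDPs. We ask whether it is the only one. Suppose that every system dynamics matrix has nonnegative rank at most $k$, the horizon is $H$, and nonzero trajectory probabilities differ by a factor of at most $2^B$. We show that the process is exactly a POMDP with $(kH(B+2))^{O(k)}$ latent states per observation, and that the exponent is optimal up to a constant factor in both $H$ and $B$. In particular, nonnegative rank three and horizon three place no bound on the number of states. For binary processes, the number of states can be exponential in the nonnegative rank, even at total variation error $0.99$. We also show that, over small alphabets, a POMDP with low-rank latent transitions is equivalent to a small tabular POMDP. Consequently, regular PSRs can be exponentially more compact than low-rank POMDPs, whatever the size of their latent space.

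## 1 Introduction

A PSR describes a partially observable system through the probabilities of future tests given past histories (Littman et al., 2001; Jaeger, 2000). At step $h$, these probabilities form the system dynamics matrix $D_h$. Zhan et al. (2022) showed that regular PSRs can be learned with sample complexity polynomial in $d_{\rm PSR}=\max_h\operatorname{rank}(D_h)$. Chen et al. (2022) and Liu et al. (2022) then weakened the regularity condition.

These results matter in part because a PSR can be much smaller than any equivalent POMDP. Let $S^*$ be the least number of latent states of such a POMDP, and let $d_+$ be the largest nonnegative rank of the matrices $D_h$. Conditioning on the latent state gives
$$d_{\rm PSR}\le d_+\le S^*.$$
Zhan et al. (2022, Appendix A) separate PSRs from POMDPs by making the first gap exponential. We study the second gap.

A nonnegative factorization of $D_h$ supplies a small latent variable that separates the past from the future at one step. A POMDP needs such variables at all steps, linked by a Markov chain. For ordinary rank, linking is free: minimal factorizations at consecutive steps are always related by linear operators. Those operators, however, can have negative entries. This leads to our question:

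> *If a few latent states explain each step separately, how many are needed to explain the whole process?*

| | Hypothesis | Conclusion |
|---|---|---|
| Zhan et al. (2022) | $d_{\rm PSR}=O(n^2)$ | $d_+$, and hence $S^*$, can be $2^{\Omega(n)}$ |
| Fournier et al. (2019) | Given nonnegative ranks | They need not be attainable simultaneously |
| Theorem 1 | $d_+\le k$ | $S^*=O_k\big(\lvert\mathcal O\rvert H^{(k-2)/2}(B+1)^k\big)$ |
| Theorem 2 | $d_+\le k$, $H=3$ | $S^*$ can be $\widetilde\Omega_k(B^{(k-2)/3})$ |
| Theorem 3 | $d_+\le k$, $B=O_k(1)$ | $\widetilde\Omega_k(H^{(k-2)/2})$ states can be needed, even approximately |

*Table 1. Here $k\ge3$, $\mathcal O$ is the observation space, and $B$ is the dynamic range (Definition 1).*

**Contributions.**

1. We turn unrelated nonnegative factorizations of the matrices $D_h$ into a single POMDP, with no approximation error. For fixed $d_+$, its size is polynomial.

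2. We identify two obstructions to small POMDPs that are invisible to nonnegative rank. One comes from long horizons and the other from rare events. Together they match the upper bound in the following sense.

   **Theorem (Informal).** *Among processes with binary observations and $d_+\le k$, the worst-case number of latent states is $(HB)^{\Theta(k)}$.*

3. We prove $S^*\le|\mathcal O||\mathcal A|d_{\rm trans}^2$, where $d_{\rm trans}$ is the rank of the latent transitions in any POMDP representation. Our lower bounds then separate regular PSRs from low-rank POMDPs. They also give an exponential gap between monotone algebraic branching programs and Nisan's nonnegative rank bound.

**Notations.** We write $[n]=\{1,\dots,n\}$ and let $\operatorname{cone}(X)$ be the set of nonnegative combinations of $X$. Inequalities and absolute values of vectors are entrywise. The nonnegative rank of a matrix is the least number of nonnegative rank-one matrices that sum to it. A subscript $k$ in asymptotic notation allows constants depending on $k$, and a tilde hides logarithmic factors.

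**Organization.** Section 2 defines the objects. Section 3 describes the construction, and Section 4 states the main results. Section 5 proves the upper bound, and Section 6 treats specific models. The lower bounds are proved in the appendices.

### 1.1 Related Work

**Realization theory.** Rank characterizes the dimension of linear realizations (Carlyle and Paz, 1971), while invariant polyhedral cones characterize hidden Markov realizations (Heller, 1965; Benvenuti and Farina, 2004). Lemma 1 below is the finite-horizon form of the cone criterion. Classical examples such as the probability clock (Jaeger, 2000) rule out time-homogeneous models over an infinite horizon. Our lower bounds allow different parameters at every step. Nonnegative factorization of past–future matrices has also been used to fit hidden Markov models (Cybenko and Crespi, 2011).

**Monotone branching programs.** The closest earlier question is due to Nisan (1991), who asked whether nonnegative ranks give the exact size of monotone noncommutative branching programs. Fournier et al. (2019) showed that they do not. We know of no earlier superpolynomial separation, and of no upper bound like Theorem 1.

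**Techniques.** We use polytope approximation in the style of Dudley (1974) and Bronshtein and Ivanov (1975). Theorem 2 uses the passage from factorizations to lifts (Yannakakis, 1991) and counting arguments for extension complexity (Rothvoß, 2013; Fiorini et al., 2012). It also exploits the sensitivity of monotone computation to subtracting a small constant, studied by Hrubeš (2020). Sequences of rotations, which we use in Theorem 3, were used to force large classical memory by Galvão and Hardy (2003).

## 2 Preliminaries

### 2.1 Processes and Their Ranks

Fix finite observation and action spaces $\mathcal O,\mathcal A$ and a horizon $H$. For a trajectory $\tau_H=(o_1,a_1,\dots,o_H,a_H)$, let $P(\tau_H)$ be the probability of its observations when its actions are executed. A process is *uncontrolled* if $|\mathcal A|=1$.

A POMDP draws $s_1\sim\mu_1$, emits $o_h\sim\mathbb O_h(\cdot|s_h)$, and moves to $s_{h+1}\sim\mathbb T_h(\cdot|s_h,a_h)$. We let $S^*$ be the least number of states of a POMDP generating $P$.

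For a history $\tau$ of length $h$, let $P_\tau$ be the vector $\omega\mapsto P(\tau,\omega)$, indexed by futures $\omega\in(\mathcal O\times\mathcal A)^{H-h}$. Let $V_h$ be the span of these vectors. The matrix $D_h$ is obtained from the columns $P_\tau$ by rescaling them and appending rows for shorter tests, which are sums of existing rows. Neither operation changes rank or nonnegative rank, so we work with the columns $P_\tau$.

**Definition 1 (Dynamic range).** Let $p_{\max}$ and $p_{\min}$ be the largest and smallest nonzero values of $P(\tau_H)$. The dynamic range is $B=\log_2(p_{\max}/p_{\min})$.

If every nonzero one-step probability is at least $p$, then $B\le H\log_2(1/p)$. Thus $B$ remains polynomial even when some one-step probabilities are exponentially small.

### 2.2 Invariant Cones

For $x\in V_h$, define its *restriction* $x_{o,a}\in V_{h+1}$ by $x_{o,a}(\omega)=x(o,a,\omega)$. Define its *mass* $m(x)$ by summing $x$ over all observation sequences, with one action sequence fixed.

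The mass does not depend on that action sequence. Moreover, $m(x_{o,a})$ does not depend on $a$, and $\sum_o m(x_{o,a})=m(x)$. These facts hold for each $P_\tau$ and extend by linearity. In particular, a nonzero nonnegative vector in $V_h$ has positive mass.

**Lemma 1.** *Let $G_h\subset V_h$ be finite sets of nonnegative vectors of mass one, with $G_0=\{P\}$ and $G_H=\{1\}$. Suppose that $x_{o,a}\in\operatorname{cone}(G_{h+1})$ for all $h<H$, $x\in G_h$, $o$ and $a$. Then $S^*\le|\mathcal O|\max_h|G_h|$.*

*Proof.* Put $p(o|x)=m(x_{o,a})$ and write
$$x_{o,a}=p(o|x)\sum_{x'\in G_{h+1}}c(x'|x,o,a)\,x',\qquad c\ge0.$$
If $p(o|x)>0$, taking masses shows that $c(\cdot|x,o,a)$ is a distribution. Otherwise $x_{o,a}=0$, and we choose any distribution.

Use pairs $(x,o)\in G_h\times\mathcal O$ as the states at step $h+1$. Start in $(P,o)$ with probability $p(o|P)$. The state $(x,o)$ emits $o$ and, under action $a$, moves to $(x',o')$ with probability $c(x'|x,o,a)p(o'|x')$. By backward induction, starting from $(x,o)$ with $o\sim p(\cdot|x)$ gives each future $\omega$ probability $x(\omega)$. ∎

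If $d_{\rm PSR}\le2$, the cone generated by the columns at each step has at most two extreme rays. Lemma 1 then gives $S^*\le2|\mathcal O|$, so our question begins at rank three.

## 3 Construction

The cones generated by the true columns are invariant under restriction, but can have exponentially many extreme rays. We enlarge them gradually to make room for simpler cones. The construction has three steps.

- **Thickening.** For $0\le t\le1/2$, define
$$C_h^t=\operatorname{cone}\big\{x\in V_h:\ |x-P_\tau|\le tP_\tau\text{ for some history }\tau\text{ of length }h\big\}.$$
We use the schedule $t_h=h/(2H)$.

- **Clustering.** We use the nonnegative factorization of $D_h$ to group columns that agree entrywise within a factor of four.

- **Covering.** We enclose each thickened group in a cone with few generators. Their union $G_h$ will satisfy
$$C_h^{t_{h-1}}\subseteq\operatorname{cone}(G_h)\subseteq C_h^{t_h}.\tag{1}$$

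The given factorizations serve only to bound the number of groups. This is why they need not be compatible with one another.

## 4 Main Results

Our first result shows that nonnegative rank does control the number of latent states.

**Theorem 1 (Exact realization).** *If $d_+\le k$ and $d_{\rm PSR}\le d$, where $d\ge2$, then*
$$S^*\le 2d^2|\mathcal O|\,\big(120\,d\sqrt H\big)^{d-2}\,(B+\log_2k+3)^k.$$

**Remark 1.** Ordinary rank cannot replace $d_+$ here. There are $n$-gons with polynomially bounded integer coordinates whose slack matrices have rank three and nonnegative rank $\Omega(\sqrt{n/\log n})$ (Fiorini et al., 2012). Thus bounded $d_{\rm PSR}$ alone permits $S^*=2^{\Omega(B)}$.

The dynamic range cannot be removed from Theorem 1, even for very short processes.

**Theorem 2 (Rare events).** *Let $k\ge3$ and $R$ be positive integers with $N=R^{k-2}\ge512$. There exist*

1. *an uncontrolled process with $H=3$ and $d_+\le k$, and*
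2. *a controlled process with $H=4$, $|\mathcal O|=2$ and $d_+\le k+1$,*

*each of which has $B=O(k^2R\log R)$ and $S^*\ge\frac12N^{1/3}-k$.*

For $k=3$, this gives random variables $(o_1,o_2,o_3)$ such that one ternary variable separates $o_1$ from $(o_2,o_3)$, and another separates $(o_1,o_2)$ from $o_3$. Nevertheless, the size of their smallest hidden Markov model is unbounded.

The horizon gives a second obstruction, which survives approximation.

**Theorem 3 (Long horizons).** *There is an absolute constant $C$ with the following property. For all $k\ge3$ and $H\ge2$, there is an uncontrolled binary process with $d_+\le k$ and $B\le Ck^4$ such that every POMDP within total variation distance $0.99$ has at least*
$$S_{k,H}:=\left(\frac{H}{Ck^{11}\log^2H}\right)^{(k-2)/2}$$
*latent states.*

The exponent $(k-2)/2$ agrees with Theorem 1. Taking $H=k^{13}$ gives $k^{\Omega(k)}$ states for a binary process of nonnegative rank at most $k$.

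**Corollary 1.** *There is an absolute constant $C'$ such that, for $k\ge4$ and $H,B\ge k^{C'}$, the largest value of $S^*$ over processes with binary observations, horizon $H$, dynamic range at most $B$, and $d_+\le k$ is $(HB)^{\Theta(k)}$.*

*Proof.* Theorem 1 gives the upper bound, and Theorem 3 gives $H^{\Omega(k)}$. Apply Theorem 2(2) with $k-1$ in place of $k$ and $R=\lfloor\sqrt B\rfloor$, padding with constant observations. This gives $B^{\Omega(k)}$. The larger of the two lower bounds is at least their geometric mean. ∎

**Proof techniques for the lower bounds.** The nonnegative rank of a single matrix $D_h$ cannot give either bound, so both proofs use the interaction between steps. In Theorem 2, any small realization must admit a fictitious state at the first step. The dynamics turn it into many fictitious states at the second step. Accommodating all of these forces a state that predicts a negative probability. In Theorem 3, the latent path must track a randomly rotating vector with bounded total squared error, and there are too few paths to do so.

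## 5 Proof of Theorem 1

### 5.1 Step 1: Thickening Preserves the Dynamics

Every vector in $C_h^t$ is nonnegative, since $t\le1/2$. Restricting the inequality $|x-P_\tau|\le tP_\tau$ to futures that begin with $(o,a)$ gives
$$|x_{o,a}-P_{\tau,o,a}|\le tP_{\tau,o,a}.$$
By linearity,
$$x\in C_h^t\quad\Longrightarrow\quad x_{o,a}\in C_{h+1}^t.\tag{2}$$

### 5.2 Step 2: Cluster the Columns

**Lemma 2.** *The nonzero columns at step $h$ can be partitioned into at most $(B+\log_2k+3)^k$ groups, such that $P_\tau\le4P_{\tau'}$ for any two columns in the same group.*

*Proof.* Write $P_\tau=\sum_i u_i(\tau)w_i$ with at most $k$ terms, where $u_i(\tau)\ge0$, $w_i\ge0$ and $\|w_i\|_\infty=1$. Then $u_i(\tau)\le p_{\max}$.

Replace each coefficient smaller than $p_{\min}/(2k)$ by zero. Replace each remaining coefficient in $(2^{-j}p_{\max},2^{1-j}p_{\max}]$ by $2^{-j}p_{\max}$. Here $1\le j\le B+\log_2k+2$. Group the columns by their rounded coefficient vectors. The number of groups is as claimed.

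Let $z$ be the rounded version of $P_\tau$, so that $z\le P_\tau$. Deleting small coefficients removes at most $p_{\min}/2$ from any entry, hence at most half of any nonzero entry. Rounding loses at most another factor of two. Therefore $z\le P_\tau\le4z$, and all columns in a group share the same $z$. ∎

### 5.3 Step 3: Cover Each Group

We use a standard approximation bound, proved in Appendix A.

**Lemma 3.** *Let $\mathbb B$ be the unit ball of a normed space of dimension $n\ge1$. Let $Y\subseteq R\mathbb B$ be compact and convex, and let $0<\gamma\le R/4$. There is a polytope $\Pi$ with $Y\subseteq\Pi\subseteq Y+\gamma\mathbb B$ and at most*
$$2n(n+1)\big(\tfrac52n\sqrt{R/\gamma}\big)^{n-1}$$
*vertices.*

Fix $1\le h<H$, a group, and a column $u$ in that group. Rescale all its columns by a common factor so that $m(u)=1$. This does not change the cones they generate. Let $X$ be the convex hull of the sets
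$$\{x\in V_h:|x-P_\tau|\le t_{h-1}P_\tau\}$$
over the group. Since $u/4\le P_\tau\le4u$, every $x\in X$ satisfies
$$u/8\le x\le6u,\qquad 1/8\le m(x)\le6.$$

The mass-one slice $Y=\{x/m(x):x\in X\}$ of $\operatorname{cone}(X)$ is compact and convex. Its translate $Y-u$ lies in
$$Z=\{z\in V_h:\ m(z)=0,\ \operatorname{supp}z\subseteq\operatorname{supp}u\}.$$
This space has dimension at most $d-1$. Give it the norm $\|z\|_u=\max_{\omega:u(\omega)>0}|z(\omega)|/u(\omega)$. Then $Y-u$ lies in the ball of radius $48$.

We claim that
$$y\in Y,\quad z\in Z,\quad \|z\|_u\le\frac1{48H}\quad\Longrightarrow\quad y+z\in C_h^{t_h}.\tag{3}$$
Write $y=x/m(x)$, where $x$ is a convex combination of vectors $x_j$ satisfying $|x_j-P_{\tau_j}|\le t_{h-1}P_{\tau_j}$. For each $j$,
$$|m(x)z|\le\frac{u}{8H}\le\frac{P_{\tau_j}}{2H}.$$
Hence $x_j+m(x)z\in C_h^{t_h}$. Averaging and dividing by $m(x)$ proves (3).

Apply Lemma 3 with $R=48$ and $\gamma=1/(48H)$. By (3), we obtain at most $2d^2(120d\sqrt H)^{d-2}$ vectors of mass one in $C_h^{t_h}$ whose convex hull contains $Y$. If $Z=\{0\}$, the single vector $u$ suffices.

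### 5.4 Step 4: Assemble the POMDP

For $1\le h<H$, let $G_h$ collect these vectors over all groups. Then (1) holds. Set $G_0=\{P\}$ and $G_H=\{1\}$.

For $h<H$ we have $G_h\subset C_h^{t_h}$. By (2), every restriction of a vector in $G_h$ lies in $C_{h+1}^{t_h}$. This cone is contained in $\operatorname{cone}(G_{h+1})$, by (1) if $h+1<H$ and by nonnegativity if $h+1=H$. Lemma 1 applies, and multiplying the counts from Steps 2 and 3 proves the theorem. ∎

## 6 Examples

### 6.1 Low-Rank POMDPs

A POMDP has transition rank at most $d_{\rm trans}$ if
$$\mathbb T_h(s'|s,a)=\psi_h(s')^\top\phi_h(s,a),\qquad \psi_h(s'),\phi_h(s,a)\in\mathbb R^{d_{\rm trans}}.$$
The features may have negative entries, and the finite latent space may be arbitrarily large. Zhan et al. (2022) show that $d_{\rm PSR}\le d_{\rm trans}$. Unlike $d_+$, the transition rank controls $S^*$ polynomially.

**Proposition 1.** *Any process generated by such a POMDP has $S^*\le|\mathcal O||\mathcal A|d_{\rm trans}^2$.*

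*Proof.* Use the scalar boundary features $\psi_0=\mu_1$ and $\phi_H=1$. Then $P(\tau_H)=M_H(o_H,a_H)\cdots M_1(o_1,a_1)$, where
$$M_h(o,a)=\sum_s\mathbb O_h(o|s)\,\phi_h(s,a)\psi_{h-1}(s)^\top.\tag{4}$$
For fixed $h$, these matrices have at most $|\mathcal O||\mathcal A|d_{\rm trans}^2$ entries in total. By Carathéodory's theorem for cones, there are weights $c_h(s)\ge0$, supported on at most that many states, whose insertion into (4) leaves every $M_h(o,a)$ unchanged.

Let $\bar\psi_h=\sum_{s'}\psi_h(s')$ for $h<H$, and $\bar\psi_H=1$. Then $\bar\psi_h^\top\phi_h(s,a)=1$. Multiply the weighted and unweighted versions of (4) by $\bar\psi_h^\top$ and sum over $o$. This gives
$$\sum_sc_h(s)\psi_{h-1}(s)=\sum_s\psi_{h-1}(s).$$
Consequently, $c_1\mu_1$ is a distribution, and $c_{h+1}(s')\mathbb T_h(s'|s,a)$ is a transition kernel. With the original emissions, they define a POMDP with the same matrices (4). At step $h$, it visits only the support of $c_h$. ∎

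**Comparison with earlier work.** The proposition is in the spirit of bounds on the nonnegative rank of the square of a matrix (Beasley and Laffey, 2009). Chiu et al. (2021) give a rank-two hidden Markov model that needs three states. Proposition 1 shows that, over fixed alphabets, this advantage is at most quadratic.

### 6.2 Regular PSRs

Following Zhan et al. (2022), a core matrix $K_h$ is a submatrix of $D_h$ whose rows are the core tests and whose columns correspond to a basis of histories. A PSR is $\alpha$-regular if one can choose $\|K_h^\dagger\|_{1\to1}\le1/\alpha$ at every step.

**Corollary 2.** *For all sufficiently large $k$, there is a $1/(4k)$-regular PSR with rank at most $k+2$, horizon $k^{13}$, four observations, $2k+2$ actions, and at most $k$ core action sequences, with the following property. Every POMDP within total variation distance $0.99$ under all policies has $d_{\rm trans}=k^{\Omega(k)}$.*

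The proof is in Appendix D.

**Comparison with Zhan et al. (2022).** Their separating example, adapted from Agarwal et al. (2020), appends one low-rank transition to a POMDP. Including the observations in the latent state at the last two steps makes it a low-rank POMDP. It also has exponentially many observations. Corollary 2 uses four observations and excludes low-rank POMDPs as well, while keeping the structural parameters in their learning theorem polynomial.

### 6.3 Monotone Branching Programs

An uncontrolled process defines the noncommutative polynomial
$$f=\sum_{o_{1:H}}P(o_{1:H})\,x_{o_1}\cdots x_{o_H}.$$
A monotone algebraic branching program computes $f$ as a sum over paths in a layered graph whose edges carry nonnegative linear forms. Nisan's lower bound on its size is the sum, over all cuts, of the nonnegative ranks of the prefix–suffix coefficient matrices.

**Corollary 3.** *There are two-variable polynomials of degree $k^{13}$ for which Nisan's bound is $O(k^{14})$, while every monotone branching program has size $k^{\Omega(k)}$.*

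*Proof.* Use the process in Theorem 3. Given a program of width $W$, let $z(v)$ be the total weight of paths from $v$ to the sink when both variables equal one. Delete vertices with $z(v)=0$, and multiply each edge $v\to v'$ by $z(v')/z(v)$. The result is a Markov chain that emits symbols along its edges and generates $P$. Pairs consisting of a symbol and the vertex just entered form a POMDP with at most $2W$ states. Hence $2W\ge S_{k,H}$. ∎

## 7 Conclusion

Nonnegative rank is not the only reason that a PSR can require many latent states. Separate explanations with $k$ states can always be replaced by one exact POMDP, at a worst-case cost of $(HB)^{\Theta(k)}$ states. The exponent of $H$ is $(k-2)/2$, up to logarithmic factors in the bound.

Two questions remain. We have determined the exponent of $B$ only up to a constant factor. Also, Theorem 2 uses a large observation or action space, and we do not know whether dependence on $B$ is necessary when both spaces are bounded.

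## Appendix A. Proof of Lemma 3

By John's theorem, choose a Euclidean norm whose unit ball $\mathbb B_2$ satisfies $R\mathbb B\subseteq\mathbb B_2\subseteq\sqrt nR\mathbb B$. Put $\eta=(2/n)\sqrt{\gamma/R}\le1$.

Take a maximal $\eta$-separated subset of the Euclidean sphere of radius two. Comparing volumes in the surrounding shell shows that it has at most $2n(5/\eta)^{n-1}$ points. Project these points onto $Y$, and let $\Pi_0$ be the convex hull of the projections.

Fix a unit vector $\theta$, and let $y\in Y$ maximize $\langle\theta,\cdot\rangle$. Choose $s\ge1$ so that $z=y+s\theta$ lies on the sphere. Let $z'$ be a net point within distance $\eta$ of $z$, and let $y'$ be its projection. Since $\langle z'-y',y-y'\rangle\le0$,
$$s\langle\theta,y-y'\rangle\le\langle z-z',y-y'\rangle-\|y-y'\|_2^2\le\eta^2/4.$$
Comparing support functions gives $Y\subseteq\Pi_0+(\eta^2/4)\mathbb B_2$.

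Let $\Sigma$ be a regular simplex with $\mathbb B_2\subseteq\Sigma\subseteq n\mathbb B_2$, and set $\Pi=\Pi_0+(\eta^2/4)\Sigma$. This polytope contains $Y$ and has at most $2n(n+1)(5/\eta)^{n-1}$ vertices. It lies in $Y+\gamma\mathbb B$ because $n^{3/2}R\eta^2/4\le\gamma$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Small Lifts Admit Extra Points

Call $\Gamma\subseteq\mathbb R^n$ an *$S$-lifted cone* if, for some subspace $W\subseteq\mathbb R^{n+S}$,
$$\Gamma=\{x:\ (x,\xi)\in W\text{ for some }\xi\ge0\}.$$

**Lemma 4.** *Let $X\subset\mathbb R^n$ consist of $N\ge512$ points, and suppose that $3\le n+S\le N^{1/3}/2$. There is a nonempty proper subset $X_0\subset X$ such that every $S$-lifted cone containing $X_0$ also contains a point of $X\setminus X_0$.*

*Proof.* Put $q=n+S$. Describe $W$ by $q$ equations $A_1x=A_2\xi$, which have $q^2$ coefficients in total. Then $x\in\Gamma$ exactly when $A_1x$ is a nonnegative combination of linearly independent columns of $A_2$. By Cramer's rule, this is determined by the signs of the minors of $[A_2\mid A_1x]$. There are at most $4^q$ minors, each of degree at most $q$ in the coefficients.

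We use Warren's theorem in the following form (Warren, 1968; Goldberg and Jerrum, 1995). A family of $M\ge v$ real polynomials of degree at most $D$ in $v$ variables has at most $(8eDM/v)^v$ sign patterns in $\{-,0,+\}^M$.

It follows that there are at most $(8N4^q)^{q^2}$ possible sets $\Gamma\cap X$. Since $3+\log_2N\le2N^{1/3}$, the base-two logarithm of this number is
$$q^2(2q+3+\log_2N)\le3N/4.$$
As $2^{3N/4}<2^N-2$, some nonempty proper subset is not of the form $\Gamma\cap X$. ∎

### B.2 The Processes

Set $S=\lfloor N^{1/3}/2\rfloor-k$. We may assume $S\ge1$, since otherwise the lower bound is trivial.

Let $p_1,\dots,p_N$ be equally spaced unit vectors in $\mathbb R^2$. Define
$$x_f=(1,p_f),\qquad \sigma(f,g)=\tfrac12\big(\cos(2\pi/N)-\langle p_f,p_g\rangle\big).$$
For $f\ne g$, we have $0\le\sigma(f,g)\le1$. On the diagonal, $\sigma(g,g)=-\varepsilon$, where $\varepsilon=\sin^2(\pi/N)\ge4/N^2$.

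Let $\mathcal M\subset\mathbb Z^{k-1}$ consist of the $N$ vectors whose coordinates sum to zero and whose first $k-2$ coordinates lie in $[R]$. Put $\lambda=kN^2$ and define
$$y_\mu=(-\varepsilon,\lambda^{\mu_1},\dots,\lambda^{\mu_{k-1}})\in\mathbb R^k,\qquad
\Phi(\mu,\nu)=\sum_{i=1}^{k-1}\lambda^{\mu_i-\nu_i-1}.$$
Distinct $\mu,\nu\in\mathcal M$ have a coordinate with $\mu_i\ge\nu_i+1$. Hence
$$\Phi(\mu,\nu)\ge1\quad(\mu\ne\nu),\qquad \Phi(\nu,\nu)<1/N^2<\varepsilon.\tag{5}$$

Apply Lemma 4 to $\{x_f\}$ and to $\{y_\mu\}$, obtaining index sets $F\subset[N]$ and $E\subset\mathcal M$. For $f\in F$, $g\notin F$, $\mu\in E$ and $\nu\notin E$, define
$$Q\big(f,(g,\mu),\nu\big)=\sigma(f,g)+\Phi(\mu,\nu).$$
Let $Z_1=k\lambda^R$ and $Z_2=\lambda^{kR}$. Then $1\le Q\le Z_1Z_2-1$.

The uncontrolled process emits $f$, $(g,\mu)$ and $\nu$ with probability proportional to $Q$. The controlled process takes them as its first three actions, using a fixed surjection from a common action space at each step. It emits three zeros, followed by a bit that equals one with probability $Q/(Z_1Z_2)$. Both processes have
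$$B\le\log_2(Z_1Z_2)=O(k^2R\log R).$$

**The first cut.** The unit disc lies in a triangle whose vertices have norm two. The value $Q$ is affine in $p_f$. By (5), replacing $p_f$ by any vertex leaves this value in $[0,Z_1Z_2]$. Expressing $p_f$ as a convex combination of the vertices gives nonnegative rank at most three for both processes.

**The second cut.** The definition of $Q$ is a sum of $k$ nonnegative products of a function of $(f,g,\mu)$ and a function of $\nu$. This settles the uncontrolled case.

For the controlled process, choose one of $k$ components with probabilities $\sigma(f,g)/Z_1$ and $\lambda^{\mu_i}/Z_1$. These components output one with probabilities $1/Z_2$ and $\lambda^{-\nu_i-1}/Z_2$, respectively. Give the remaining probability to a component that always outputs zero. This is a factorization with $k+1$ terms. At the third cut only one bit remains, so the nonnegative rank is at most two.

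### B.3 No Small Realization Exists

Suppose that either process has a POMDP with at most $S$ states. Summing over its states at steps two and three, and rescaling, gives
$$Q\big(f,(g,\mu),\nu\big)=w_\nu^\top T_{g,\mu}b_f,$$
where $b_f,w_\nu\in\mathbb R^S$ and $T_{g,\mu}\in\mathbb R^{S\times S}$ are nonnegative.

We also have $Q=\ell_\nu(L_{g,\mu}x_f)$ for the linear maps
$$L_{g,\mu}(c,p)=\Big(\tfrac12\big(c\cos(2\pi/N)-\langle p,p_g\rangle\big),\ c\lambda^{\mu_1},\dots,c\lambda^{\mu_{k-1}}\Big),$$
$$\ell_\nu(z_0,\dots,z_{k-1})=z_0+\sum_{i\ge1}\lambda^{-\nu_i-1}z_i.$$
Let $\Gamma_1,\Gamma_2$ be the $S$-lifted cones defined by
$$W_1=\operatorname{span}\{(x_f,b_f)\},\qquad W_2=\operatorname{span}\{(L_{g,\mu}x_f,T_{g,\mu}b_f)\},$$
with indices ranging over their allowed sets. They have three properties.

1. We have $x_f\in\Gamma_1$ for $f\in F$, because $b_f\ge0$.
2. We have $L_{g,\mu}\Gamma_1\subseteq\Gamma_2$ for $g\notin F$ and $\mu\in E$. Indeed, $(L_{g,\mu},T_{g,\mu})$ maps $W_1$ into $W_2$, and $T_{g,\mu}\ge0$.
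3. We have $\ell_\nu\ge0$ on $\Gamma_2$ for $\nu\notin E$. Indeed, $\ell_\nu(z)=w_\nu^\top\xi$ for every $(z,\xi)\in W_2$.

By property 1 and the choice of $F$, the cone $\Gamma_1$ contains $x_g$ for some $g\notin F$. Property 2 then gives $y_\mu=L_{g,\mu}x_g\in\Gamma_2$ for every $\mu\in E$. By the choice of $E$, the cone $\Gamma_2$ contains $y_\nu$ for some $\nu\notin E$. But (5) gives
$$\ell_\nu(y_\nu)=\Phi(\nu,\nu)-\varepsilon<0,$$
contradicting property 3. Therefore $S^*\ge S+1\ge N^{1/3}/2-k$. ∎

## Appendix C. Proof of Theorem 3

Put $r=k-1\ge2$. All vector norms in this appendix are Euclidean.

### C.1 Rotations from Fair Bits

**Lemma 5.** *Let $0<\rho\le1/40$ and $L=\lceil3r\log_2(3/\rho)\rceil$. There are matrices $g_{l,0},g_{l,1}\in SO(r)$, for $l\in[L]$, such that the product $U_b=g_{L,b_L}\cdots g_{1,b_1}$ satisfies*
$$\Pr_{b\sim\mathrm{Unif}\{0,1\}^L}\big(\|U_bx-z\|\le\rho\big)\le p:=2(3\rho)^{r-1}$$
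*for all unit vectors $x,z$.*

*Proof.* Draw the $2L$ matrices independently from Haar measure. If $b\ne b'$, some factor occurs in $U_b$ but not in $U_{b'}$. Conditioning on all other factors shows that the two products are independent and Haar distributed.

A spherical cap of Euclidean radius $3\rho$ has normalized area at most $p_0=(3\rho)^{r-1}$. Fix $x,z$. By Chebyshev's inequality, the fraction of strings satisfying $\|U_bx-z\|\le3\rho$ exceeds $2p_0$ with probability at most $2^{-L}/p_0$.

Take a $\rho$-net of the sphere with at most $(3/\rho)^r$ points. The union bound over pairs of net points is less than one, so some choice of matrices works for all of them. Rounding arbitrary $x,z$ to the net completes the proof. ∎

### C.2 One Round

For an integer $T\ge3$, set
$$\beta=\frac1{8r^2},\qquad \rho^2=\frac{\ln T}{\beta^3T},$$
and assume that $\rho\le1/40$.

A round emits $T$ blocks of $L$ fair bits. Let $U_1,\dots,U_T$ be the rotations that Lemma 5 assigns to these blocks. Put $v_0=e_1$ and $v_t=U_tv_{t-1}$. Fix a coordinate vector $e$ with $\mathbb E\langle v_T,e\rangle^2\ge1/r$. The round ends with a *readout* bit, encoded as $y\in\{-1,1\}$, whose conditional law is
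$$\Pr(y\mid v_T)=\tfrac12\big(1+y\langle v_T,e\rangle/r\big).$$

The vector can be rotated after each bit. At every cut, the conditional law of the future is then affine in the current vector $v$, and remains nonnegative whenever $\|v\|\le r$. The unit ball lies in a regular simplex with $r+1$ vertices of norm $r$. Thus every cut has nonnegative rank at most $k$.

**Lemma 6.** *Every POMDP within total variation distance $\beta$ of one round has at least $(40\rho)^{-(r-1)}$ states.*

*Proof.* Let the POMDP have $S$ states, and use primes for its probabilities and expectations. Let $s_t$ be its state immediately after block $t$, with $s_0$ its initial state. Define $m_t=\mathbb E'[v_t\mid s_t]$, so that $m_0=e_1$ and $\|m_t\|\le1$.

*The total tracking error is bounded.* Given $s_{t-1}$, the pair $(U_t,s_t)$ is independent of $v_{t-1}$. Hence
$$m_t=\mathbb E'[U_tm_{t-1}\mid s_t].\tag{6}$$
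Conditional expectation is an orthogonal projection, so
$$\sum_{t=1}^T\mathbb E'\|U_tm_{t-1}-m_t\|^2
=\sum_{t=1}^T\big(\mathbb E'\|m_{t-1}\|^2-\mathbb E'\|m_t\|^2\big)\le1.\tag{7}$$

*The tracked vectors stay long with noticeable probability.* Given $s_T$, the readout is independent of $v_T$. Therefore
$$\mathbb E'\|m_T\|\ge\mathbb E'[y\langle m_T,e\rangle]
=\mathbb E'[y\langle v_T,e\rangle]\ge r^{-2}-2\beta=6\beta.$$
By (6) and the Markov property,
$$\|m_t\|\le\mathbb E'\big[\|m_{t-1}\|\mid s_t,\dots,s_T\big].$$
Thus the norms form a submartingale when read backward from time $T$. Stop it when it first falls below $\beta$, or at time zero. Optional stopping gives
$$6\beta\le\beta+\Pr{}'\big(\|m_t\|\ge\beta\text{ for all }t\big).$$

By (7) and Markov's inequality, with probability at least $4\beta$ all the norms are at least $\beta$ and the total squared error is at most $1/\beta$. Define unit vectors $n_t(s_t)=m_t/\|m_t\|$, arbitrarily where this is undefined, with $n_0=e_1$. On the event just described,
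$$\sum_t\|U_tn_{t-1}(s_{t-1})-n_t(s_t)\|^2\le\beta^{-3}.$$
At most $T/\ln T$ of these distances can exceed $\rho$.

*Few latent paths cannot achieve this.* Let $\mathcal E$ be the event that some sequence $s_1,\dots,s_T$ has at most $T/\ln T$ such exceptions. This event depends only on the observations. Its probability under the true process is therefore at least $3\beta$.

Under the true process, the rotations are independent. Lemma 5 and a union bound over paths and exceptional sets give
$$3\beta\le S^T\,2^T\,p^{T-T/\ln T}.$$
Since $T\ge1/\beta$, we have $(3\beta)^{1/T}\ge1/2$. Since $p\ge T^{-(r-1)/2}$, we have $p^{1/\ln T}\ge\exp(-(r-1)/2)$. Consequently,
$$S\ge\frac{\exp(-(r-1)/2)}{8(3\rho)^{r-1}}\ge(40\rho)^{-(r-1)}.\qquad∎$$

### C.3 Amplification

Concatenate $J=10/\beta^2=640r^4$ independent rounds. The nonnegative rank remains at most $k$. Each readout contributes at most $\log_23$ to the dynamic range, so $B\le2J$.

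Consider a POMDP $P'$ with fewer states than Lemma 6 requires. Conditioning on earlier rounds changes only its state distribution at the start of the next round. Its conditional law for that round is therefore at distance more than $\beta$ from the true law. The Hellinger affinity of these two laws is at most $\sqrt{1-\beta^2}$. Summing over the rounds from last to first gives
$$1-\mathrm{TV}(P,P')\le\sum_\tau\sqrt{P(\tau)P'(\tau)}\le(1-\beta^2)^{J/2}\le\exp(-5)<0.01.$$

Finally, choose $T=\lfloor H/(C_1k^5\log H)\rfloor$. Since $L=O(k\log H)$, a sufficiently large absolute $C_1$ ensures $J(TL+1)\le H$. Pad the beginning with fair bits that leave the vector unchanged. For a sufficiently large absolute $C$, either $S_{k,H}\le1$ and the theorem is trivial, or $T\ge3$ and
$$(40\rho)^{-2}\ge\frac{H}{Ck^{11}\log^2H}>1.$$
In the latter case the assumption on $\rho$ holds, and $(40\rho)^{-(r-1)}\ge S_{k,H}$. ∎

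## Appendix D. Proof of Corollary 2

Take the process of Appendix C with $H=k^{13}$. Add two absorbing modes, which emit $\top$ and $\bot$ forever. Outside these modes, allow the following actions.

- The action **wait** performs the original update, including the reset to $e_1$ after a readout.
- The action **set**$_x$, for $x\in\{0,e_1,\dots,e_r,\top,\bot\}$, moves to the vector or mode $x$.
- The action **probe**$_i$, for $i\in[r]$, enters $\top$ with probability $(1+v_i)/2$ and enters $\bot$ otherwise. Here $v$ is the vector before the current step's update. At a readout step, this probability is $1/2$ instead.

There are $2k+2$ actions. Outside the absorbing modes, the law of the future is affine in $v$. For $h\ge1$, the histories that wait and then take one **set** action therefore span $V_h$. The rank is at most $r+3=k+2$.

Before a step that is not a readout, use the tests $\top$, $\bot$, $1$ and $(1,\textbf{probe}_i,\top)$ for $i\in[r]$. They involve $k$ action sequences, including the empty one. Their matrix on the spanning histories is block diagonal. The absorbing block is the identity. The other block has columns
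$$\big(1/2,\ (1+v_1)/4,\dots,(1+v_r)/4\big)^\top,\qquad v\in\{0,e_1,\dots,e_r\}.$$
Its inverse sends $(z_0,\dots,z_r)$ to the coefficients
$$c_i=4z_i-2z_0\quad(i\ge1),\qquad c_0=2z_0-\sum_{i\ge1}c_i.$$
This inverse has $1\to1$ norm $4r+2$.

Before a readout, the future depends on $v$ only through $\langle v,e\rangle$. Use the four single observations as tests, and the histories that set $0$, $e$, $\top$ and $\bot$. The nonabsorbing block has columns $(1/2,1/2)^\top$ and $((1+1/r)/2,(1-1/r)/2)^\top$. Its inverse has norm $2r+1$.

At $h=0$, the core matrix is a single column with an entry equal to $1/2$, so its pseudoinverse has norm at most two. The PSR is therefore $1/(4k)$-regular.

Now take any approximating POMDP. Fix the action **wait** and relabel $\top,\bot$ as $0$. Neither operation increases its transition rank or its distance from the correspondingly restricted process. Proposition 1 and Theorem 3 give
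$$2d_{\rm trans}^2\ge S_{k,k^{13}}=k^{\Omega(k)}.\qquad∎$$
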